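# High-Dimensional Drift Control at Polynomial Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous-time reinforcement learning and stochastic control rest on the Hamilton–Jacobi–Bellman (HJB) equation, which takes time exponential in the state dimension $d$ to solve on a grid. Existing Monte Carlo methods provably avoid this curse of dimensionality under a maximum-norm Lipschitz condition on the nonlinearity. Control problems often satisfy only a Euclidean Lipschitz condition, and under that condition the leading method is known to fail. In this paper, we show that the curse can be avoided in the Euclidean case as well. For Brownian motion with a controlled, bounded drift, we present an algorithm that computes the optimal value and its gradient at any state, to accuracy $\varepsilon$, from $O(d^{2+\gamma}\varepsilon^{-4-\gamma})$ evaluations of the Hamiltonian and the terminal reward, for every $\gamma>0$. With a regularized Hamiltonian, the dependence on the dimension improves to $d^{1+\gamma}$, which is nearly optimal. The rewards need not be smooth or concave. Finally, we obtain a near-optimal planner of polynomial cost and, when the data are ReLU networks, a polynomial-size network that approximates the value function.

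## 1 Introduction

An agent that steers a noisy physical or economic system must often account for hundreds of state variables at once. In continuous time, its optimal value solves an HJB equation, and its optimal action is determined by the gradient of the solution. Deep learning methods solve such equations in dimensions far beyond the reach of grids (Han et al., 2018). Their success raises the question of which of these problems can be solved at a cost polynomial in both the dimension and the inverse accuracy.

The main theoretical tool for this question is multilevel Picard (MLP) approximation (E et al., 2019). It has polynomial cost for semilinear heat equations whose nonlinearity does not involve the gradient (Hutzenthaler et al., 2020b). It also handles gradient-dependent nonlinearities whose coordinatewise Lipschitz constants have a bounded sum (Hutzenthaler et al., 2022). In a control problem, this condition forces the drift to have bounded $\ell_1$ norm.

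A bound on the Euclidean norm of the drift, which limits the energy of the control and does not depend on coordinates, falls outside this theory. Hutzenthaler and Nguyen (2025) proved that MLP suffers from the curse of dimensionality on an HJB equation with a Euclidean-Lipschitz nonlinearity. To our knowledge, it has remained open whether any algorithm solves this class of equations at polynomial cost.

**Contributions.** We answer this question affirmatively. We first introduce *Lagged Picard Iteration* (LPI, Section 3). It splits the current approximation of the gradient into its successive corrections, and reads each correction at a different time along a Brownian path. Recent corrections are small and expensive, and are read early. Old corrections are large and cheap, and are read late. We prove that these lags preserve geometric convergence.

We then show how to compute the iterates (Section 4). A backward recursion over the lags expresses the next gradient through Hessian–vector products, whose estimators have dimension-free variance. As a result, the dimension enters the cost once, instead of once per iteration. For drifts of norm at most $L$ and rewards of scale $B$, the cost is
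$$e^{c_\gamma L^2}\,d^{1+\gamma}\,(B/\varepsilon)^{4+\gamma}$$
with a regularized Hamiltonian, and at most a factor $d$ larger with plain evaluations. We derive a planner and a neural network approximation theorem from this bound. Finally, we show that linear dependence on $d$ and exponential dependence on $L^2$ are each necessary (Section 5).

**Related work.** Closest to our work are the positive result of Hutzenthaler et al. (2022) and the negative result of Hutzenthaler and Nguyen (2025). MLP has also been extended to non-constant coefficients (Neufeld et al., 2023) and to drift control with state constraints (Zhong, 2025). Branching diffusions handle polynomial nonlinearities under a smallness condition (Henry-Labordère et al., 2019). When the control cost is exactly quadratic and matched to the noise, the equation can be linearized (Kappen, 2005).

Network approximation theorems can be obtained by fixing the randomness of a Monte Carlo scheme (Hutzenthaler et al., 2020a), and we follow this approach. The results of Grohs and Herrmann (2021) and Neufeld and Nguyen (2024) for gradient-dependent equations are derived from MLP in this way.

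More broadly, planning at a cost independent of the number of states has been studied in discounted Markov decision processes (Kearns et al., 2002; Grill et al., 2019; Beck et al., 2023; Meunier et al., 2025). Those bounds are superpolynomial in the effective horizon, which grows when a diffusion is discretized more finely.

Lastly, several of our tools are classical: multilevel Monte Carlo (Heinrich, 1998; Giles, 2008), exponentially weighted norms for Picard iteration (El Karoui et al., 1997), Hessian–vector products as directional derivatives (Pearlmutter, 1994), and two-point gradient estimators (Nesterov and Spokoiny, 2017; Shamir, 2017). The mean-square regularity that justifies our lags is related to that of Zhang (2004). Our new ingredients are the hierarchy of lags and the recursion that differentiates through it.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_F$ for the Frobenius norm, and $\|\psi\|=\sup_x|\psi(x)|$. The vectors $\xi,\xi'$ are independent standard Gaussians in $\mathbb R^d$. The heat semigroup is $P_h\psi(x)=\mathbb E\,\psi(x+\sqrt h\,\xi)$. The *error* of a random estimate always means its root mean square Euclidean error.

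**The HJB equation.** We study
$$\partial_tu+\tfrac12\Delta u+f(t,x,\nabla u)=0\quad\text{on }[0,1)\times\mathbb R^d,\qquad u(1,\cdot)=g. \tag{1}$$
Other horizons reduce to this one by Brownian scaling. We assume that $f$ is Borel and that, for known $B>0$ and $L\ge1$,
$$|g(x)-g(x')|\le B|x-x'|,\qquad |f(t,x,0)|\le B,\qquad |f(t,x,z)-f(t,x,z')|\le L|z-z'|. \tag{2}$$
No continuity of $f$ in $(t,x)$ is required. A solution is a function $u$ whose spatial gradient $Z=\nabla u$ is bounded and which satisfies the mild form of (1):
$$u(t,\cdot)=P_{1-t}g+\int_t^1P_{s-t}F(s,\cdot)\,ds,\qquad F(s,x)=f(s,x,Z(s,x)). \tag{3}$$

**Drift control.** An agent chooses actions $a_t$, and the state follows $dX_t=m(t,X_t,a_t)\,dt+dW_t$ from $X_0=x_0$. The drift satisfies $|m|\le L$ and the running reward satisfies $|R|\le B$. The agent maximizes
$$J(a)=\mathbb E\Big[g(X_1)+\int_0^1R(t,X_t,a_t)\,dt\Big].$$
We use the weak formulation, in which the law of $X$ is defined by Girsanov's theorem. The corresponding equation is (1) with the Hamiltonian
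$$f(t,x,z)=\max_a\,\{R(t,x,a)+\langle m(t,x,a),z\rangle\}. \tag{4}$$
This function is convex in $z$ and satisfies the conditions on $f$ in (2). We assume that a measurable maximizer exists, and call it the *greedy action* for $z$.

### 2.1 Multilevel Picard approximation

Differentiating (3) gives a fixed-point equation for $Z$. MLP iterates this equation and samples the gradients through the identity
$$\nabla P_h\psi(x)=h^{-1/2}\,\mathbb E\big[\psi(x+\sqrt h\,\xi)\,\xi\big]. \tag{5}$$
An error in $\psi$ is amplified by at most $h^{-1/2}$ in this expectation, so the exact iteration converges at a dimension-free rate. In a single sample, however, the error is amplified by about $\sqrt{d/h}$. After $l$ iterations, the error bound has lost a factor $d^{l/2}$. Since $l$ grows as $\varepsilon\to0$, the resulting cost bound is not polynomial.

## 3 Lagged Picard iteration

We fix $\theta\in(0,\frac12)$ and $\rho\in(0,\frac12]$, to be chosen as functions of $\gamma$ alone. With $\Gamma$ denoting the Gamma function, set
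$$\delta=(\rho/2)^{1/\theta},\qquad \lambda=\big(12L\,\Gamma(\tfrac12-\theta)/\rho\big)^2,\qquad \omega(t)=e^{\lambda(1-t)},\qquad e_l(t)=B\rho^l\omega(t)\quad(l\ge-1).$$
The quantity $e_l$ is the target error after $l$ iterations.

**Regularized Hamiltonian.** A *regularization* of $f$ is a jointly Borel family $(f_\alpha)_{\alpha>0}$, differentiable in $z$, such that
$$|f_\alpha-f|\le L\alpha,\qquad|\nabla_zf_\alpha|\le L,\qquad \nabla_zf_\alpha\text{ is }(L/\alpha)\text{-Lipschitz in }z. \tag{6}$$
For convex $f$, the Moreau envelope $f_\alpha(t,x,z)=\min_w\{f(t,x,w)+L|w-z|^2/(2\alpha)\}$ is a regularization. In control terms, it charges the agent a small multiple of the squared drift. Every $f$ satisfying (2) has a regularization, by the construction of Lasry and Lions (1986). A *regularized query* returns $f_\alpha$ and $\nabla_zf_\alpha$ at one point.

**The iteration.** Let $u_0(t,\cdot)=P_{1-t}g$. Given $u_0,\dots,u_l$, write $Z_i=\nabla u_i$ and define the corrections $D_i=Z_i-Z_{i-1}$, where $Z_{-1}=0$. For $t<s<1$ and $0\le j\le l$, let
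$$b=\min\{s-t,\ 1-s,\ 1/\lambda\},\qquad h_j=\delta^{j+1}b,\qquad \alpha=e_l(s),\qquad M_j=P_{h_j}D_{l-j}(s,\cdot).$$
With $X$ an uncontrolled Brownian motion, the next iterate is
$$\Psi_l(t,s,x)=\mathbb E\Big[f_\alpha\Big(s,X_s,\sum_{j=0}^lM_j(X_{s-h_j})\Big)\,\Big|\,X_t=x\Big],\qquad u_{l+1}(t,x)=u_0(t,x)+\int_t^1\Psi_l(t,s,x)\,ds. \tag{7}$$

Ordinary Picard iteration would use $\sum_jD_{l-j}(s,X_s)$ as the last argument of $f$. LPI replaces each term by its conditional expectation $h_j$ units of time earlier. The error of this replacement is measured by the seminorm
$$\operatorname{osc}_h(D)=\sup_y\big(\mathbb E|D(y+\sqrt h\,\xi)-P_hD(y)|^2\big)^{1/2}\le\|D\|.$$
The next two results show that the problem is well posed and that LPI converges at a dimension-free rate (proofs in Appendix A).

**Lemma 3.1.** *Equation (3) has a unique solution.*

**Lemma 3.2.** *For all $l\ge0$, $t<s<1$ and $0\le j\le l$,*
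$$\|Z(t,\cdot)-Z_l(t,\cdot)\|\le e_l(t),\qquad\|D_l(t,\cdot)\|\le2e_{l-1}(t),\qquad\operatorname{osc}_{h_j}\big(D_{l-j}(s,\cdot)\big)\le2^{-j}e_l(s).$$

**Many lags vs. a single lag.** We will see that an estimation error in a field read at lag $h$ is amplified by about $h^{-1/2}$, with no factor of $d$. A single lag for all of $Z_l$ would have to be polynomially small in $e_l$. Paying for it in every iteration would give a quasi-polynomial bound. In (7), the amplification $\delta^{-(j+1)/2}$ applies only to a correction that is $j+1$ iterations old, so it amounts to a constant factor per iteration.

## 4 Algorithms for the lagged iteration

**Intermediate value functions.** Fix $l$ and $t<s<1$, and set $h_{-1}=s-t$. For $-1\le j\le l$, define
$$w_j(y,z)=\mathbb E\Big[f_\alpha\Big(s,X_s,z+\sum_{i=j+1}^lM_i(X_{s-h_i})\Big)\,\Big|\,X_{s-h_j}=y\Big].$$
Here $z$ holds the corrections that have already been read, and $\Psi_l(t,s,x)=w_{-1}(x,0)$. The gradients of these functions obey a backward recursion (proofs for this section are in Appendix B).

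**Lemma 4.1.** *Let $0\le j\le l$. Let $A_j$ be the Jacobian of $M_j$, let $v_j(y,z)=(\nabla_zw_j)(y,z+M_j(y))$, and let $Y=y+\sqrt{h_{j-1}-h_j}\,\xi$. Then*
$$\nabla_zw_{j-1}(y,z)=\mathbb E\,v_j(Y,z),\qquad\nabla_yw_{j-1}(y,z)=\mathbb E\big[(\nabla_yw_j)(Y,z+M_j(Y))+A_j(Y)v_j(Y,z)\big], \tag{8}$$
$$A_j(y)v=h_j^{-1/2}\,\mathbb E\big[\langle\xi,v\rangle\,D_{l-j}(s,y+\sqrt{h_j}\,\xi)\big]. \tag{9}$$
*Moreover, $|\nabla_zw_j|\le L$ and $|A_j|_F\le\alpha/\sqrt{h_j}$. As functions of $z$, the gradient $\nabla_zw_j$ is $(L/\alpha)$-Lipschitz and $\nabla_yw_j$ is $L\sqrt{2/h_j}$-Lipschitz.*

The random weight in (9) is the scalar $\langle\xi,v\rangle$, whose variance is at most $L^2$ when $|v|\le L$. The weight in (5) has second moment $d$. We can use (9) in the chain rule because $M_j$ is a gradient field, which makes $A_j$ symmetric.

**Cost and computable maps.** One unit of cost pays for a query to the data, a Gaussian vector, a scalar random draw or elementary function, or one vector operation. The vector operations are linear combinations, inner products and projections onto balls. Apart from queries, a unit thus takes $O(d)$ arithmetic operations. Returning zero is free.

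Fix $p\in(2,3]$. From now on, $K$ denotes a constant that depends only on $p$ and may change between occurrences.

**Definition 4.2.** Let $\Phi$ be a scalar or vector-valued map, and let $\sigma\ge0$ be a function of the same argument. We call $\Phi$ *$\sigma$-computable* if $|\Phi|\le\sigma$ and there is a randomized routine that, given an argument and $\eta\in(0,1)$, estimates $\Phi$ with error at most $\sigma\eta$ at cost at most $\eta^{-p}$.

This property survives the operations we need (proof in Appendix D).

**Lemma 4.3.**

*(a) If $|\Phi|\le\sigma$, $C\ge1$, and error $\sigma\eta$ is attainable at cost $C\eta^{-p}$ for every $\eta\in(0,1)$, then $\Phi$ is $C^{1/p}\sigma$-computable. In particular, a map that can be evaluated exactly at cost $O(1)$ is $K|\Phi|$-computable.*

*(b) If $\Phi$ and $\Phi'$ are $\sigma$- and $\sigma'$-computable, and the scalars $c,c'$ can be evaluated at cost $O(1)$, then $c\Phi+c'\Phi'$ is $K(|c|\sigma+|c'|\sigma')$-computable.*

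*(c) Suppose that, for $z$ in a known closed ball, $\Phi(x,z)$ is $\sigma(x)$-computable and $\Lambda$-Lipschitz in $z$. If $G(x)$ is $\tau(x)$-computable and lies in that ball, then $\Phi(x,G(x))$ is $K(\sigma+\Lambda\tau)$-computable.*

*(d) If $\Phi(x,y)$ is $\sigma(x,y)$-computable and $Y$ can be sampled at cost $O(1)$ given $x$, then $\mathbb E\,\Phi(x,Y)$ is $K(\mathbb E\,\sigma(x,Y)^2)^{1/2}$-computable.*

**The LPI algorithm.** The algorithm estimates $Z_{l+1}(t,x)$ by evaluating the following formulas recursively.

1. Write $Z_{l+1}(t,x)=Z_0(t,x)+\int_t^1\nabla_yw_{-1}(x,0)\,ds$. Treat the integral by importance sampling, taking $s=t+\zeta^2/\lambda$ or $s=1-\zeta^2/\lambda$ with equal probability, where $\zeta$ is a standard normal.
2. Expand $\nabla w_{j-1}$ by (8) and (9), for $j=0,\dots,l$. Obtain each $D_i$ as $Z_i-Z_{i-1}$.
3. Obtain $\nabla w_l$ from regularized queries, using (5) for $\nabla_yw_l$. Obtain $Z_0$ from two-point differences of $g$.

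Every sum, substitution and expectation is carried out by the corresponding routine of Lemma 4.3. Our main result bounds the total cost.

**Theorem 4.4.** *For every $\gamma\in(0,1]$ there are parameters $p,\theta,\rho$ and a constant $c_\gamma$, depending only on $\gamma$, with the following property. Assume (2), and let $(t,x)\in[0,1)\times\mathbb R^d$ and $\varepsilon\in(0,B]$. Using evaluations of $g$ and regularized queries, LPI estimates $u(t,x)$ and $\nabla u(t,x)$, each with error at most $\varepsilon$, at cost at most*
$$e^{c_\gamma L^2}\,d^{1+\gamma}\,(B/\varepsilon)^{4+\gamma}.$$

*Proof sketch (full proof in Appendix B.2).* Suppose that $Z_i$ is $\kappa_i\omega(t)$-computable for $i\le l$. By Lemma 4.1, an error in $D_{l-j}$ enters step $j$ of the recursion with a factor of order $L/\sqrt{h_j}$. In particular, the large Lipschitz constant $L/\alpha$ is offset by the small norm of $A_j$. This leads to $\kappa_{l+1}\le\sum_j(K/\sqrt\delta)^{j+1}\kappa_{l-j}$, so $\kappa_l$ grows geometrically from $\kappa_0\propto\sqrt d$. The parameters can be chosen to make the growth rate only slightly larger than $1/\rho$. At the level where $\rho^l\approx\varepsilon$, we then have $\kappa_l\approx\sqrt d/\varepsilon$, and the cost is about $(\kappa_l/\varepsilon)^p$. ∎

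**LPI with plain evaluations.** For convex $f$, the Moreau envelope can be estimated inside the algorithm. The next result therefore applies to every Hamiltonian of the form (4).

**Theorem 4.5.** *If $f$ is convex in $z$, then Theorem 4.4 holds with evaluations of $f$ in place of regularized queries, and with $d^{2+\gamma}$ in place of $d^{1+\gamma}$.*

**Planning.** The gradient estimates also yield a policy. At each time $t_k$ of a uniform grid, the planner estimates $\nabla u(t_k,X_{t_k})$ by LPI. It then plays greedily for this estimate until the next grid time.

**Corollary 4.6.** *In the drift control problem, $\sup_aJ(a)=u(0,x_0)$. For $\varepsilon\in(0,B]$, the planner attains $J(a)\ge u(0,x_0)-\varepsilon$, and its calls to LPI cost at most $e^{c_\gamma L^2}d^{1+\gamma}(B/\varepsilon)^{6+\gamma}$ in total. With plain evaluations, the bound is larger by a factor $d$.*

### 4.1 Deep network implementation

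The random draws and the control flow of LPI do not depend on the input state. Fixing the draws therefore turns the algorithm into a circuit, which a ReLU network can emulate. The size of a network is its number of nonzero weights.

**Corollary 4.7.** *Assume (2) with $B\ge1$ and $f$ convex in $z$. Suppose that $g$ and every $f(t,\cdot,\cdot)$ are ReLU networks of size at most $S$, with weights of magnitude at most $2^S$. For every probability measure $\mu$ on $[0,1]^d$ and every $\varepsilon\in(0,1)$, there is a ReLU network of size at most $e^{cL^2}(dSB/\varepsilon)^c$ that is within $\varepsilon$ of $(u,\nabla u)(0,\cdot)$ in $L^2(\mu)$. Here $c$ is an absolute constant.*

## 5 Lower bounds

Two simple examples show that the dependence on $d$ and on $L$ in Theorem 4.4 is essentially necessary (proof in Appendix C).

**Proposition 5.1.** *Consider randomized algorithms that make at most $N$ queries and apply to all instances satisfying (2).*

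*(a) Estimating $\nabla u(0,0)$ with error $B/2$ requires $N\ge3d/4$.*

*(b) If $d\ge L^2$ and $B=2$, estimating $u(0,0)$ with error $1/10$ requires $N\ge\frac23e^{L^2/32}$.*

**Limitations.** Our results concern additive, nondegenerate noise and bounded drifts. They do not cover controlled volatility or nonlinearities that depend on $u$ itself. For nonconvex $f$, Theorem 4.4 counts regularized queries, which may be hard to answer from plain evaluations. Under its stronger Lipschitz condition, MLP attains the accuracy exponent $2+\gamma$, and we do not know whether our exponent $4+\gamma$ can be reduced. The constant $c_\gamma$ is large, and we make no claim about practical performance.

# Appendix

## A Proofs for Section 3

### A.1 Gaussian smoothing

**Lemma A.1.** *Let $h,r>0$.*

*(a) For a bounded Borel vector field $D$, the Jacobian $A$ of $P_hD$ satisfies*
$$A(y)v=h^{-1/2}\,\mathbb E[\langle\xi,v\rangle D(y+\sqrt h\,\xi)],\qquad|A|_F\le\operatorname{osc}_h(D)/\sqrt h.$$

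*(b) For a bounded Borel function $\psi$,*
$$\|\nabla P_r\psi\|\le\|\psi\|/\sqrt r,\qquad\operatorname{osc}_h(\nabla P_r\psi)\le(2h/r)^\theta\|\psi\|/\sqrt r.$$

*(c) For a $\Lambda$-Lipschitz function $\psi$, we have $\|\nabla P_r\psi\|\le\Lambda$ and $\operatorname{osc}_h(\nabla P_r\psi)\le\Lambda(h/r)^\theta$. Moreover,*
$$G=r^{-1/2}\big(\psi(x+\sqrt r\,\xi)-\psi(x+\sqrt r\,\xi')\big)\,\xi$$
*has mean $\nabla P_r\psi(x)$ and satisfies $\mathbb E|G|^2\le K\Lambda^2d$.*

*Proof.* (a) The formula follows by differentiating the Gaussian density. The coordinates of $\xi$ are centered and orthonormal in $L^2$. Bessel's inequality therefore bounds the squared norm of row $i$ of $\sqrt h\,A(y)$ by the variance of coordinate $i$ of $D(y+\sqrt h\,\xi)$. Sum over $i$.

For the other parts we use $\min\{1,\sqrt q\}\le q^\theta$ for $q>0$. We also use the Gaussian Poincaré inequality in each coordinate: if the Jacobian of $D$ has Frobenius norm at most $c$ everywhere, then $\operatorname{osc}_h(D)\le c\sqrt h$.

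(b) The first bound follows by testing (5) against a unit vector. Next,
$$\nabla^2P_r\psi(x)=r^{-1}\,\mathbb E[\psi(x+\sqrt r\,\xi)(\xi\xi^\top-I)].$$
A symmetric matrix $U$ with $|U|_F=1$ satisfies $\mathbb E(\xi^\top U\xi-\operatorname{tr}U)^2=2$, so $|\nabla^2P_r\psi|_F\le\sqrt2\|\psi\|/r$. Hence $\operatorname{osc}_h(\nabla P_r\psi)\le r^{-1/2}\|\psi\|\min\{1,\sqrt{2h/r}\}$.

(c) Here $\nabla P_r\psi=P_r\nabla\psi$ with $|\nabla\psi|\le\Lambda$ almost everywhere. By (a), its Jacobian has Frobenius norm at most $\Lambda/\sqrt r$, which gives the oscillation bound. The mean of $G$ follows from (5). The scalar multiplying $\xi$ in $G$ is a centered $\sqrt2\Lambda$-Lipschitz function of $(\xi,\xi')$, so its fourth moment is at most $K\Lambda^4$ by Gaussian concentration. Conclude by Cauchy–Schwarz and $\mathbb E|\xi|^4\le3d^2$. ∎

**Lemma A.2.** *Let $\psi_{t,s}$ be jointly Borel with $\|\psi_{t,s}\|\le4Lc\,\omega(s)$, and let $E(t,\cdot)=\int_t^1\nabla P_{(s-t)/2}\psi_{t,s}\,ds$. Then, for all $h>0$,*
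$$\|E(t,\cdot)\|\le\rho c\,\omega(t),\qquad\operatorname{osc}_h(E(t,\cdot))\le\rho c\,\omega(t)(\lambda h)^\theta.$$

*Proof.* Write $r=s-t$, so that $\omega(s)=\omega(t)e^{-\lambda r}$. By Lemma A.1(b), the integrand has norm at most $3\|\psi_{t,s}\|r^{-1/2}$ and oscillation at most $3\|\psi_{t,s}\|h^\theta r^{-1/2-\theta}$. Minkowski's inequality gives
$$\operatorname{osc}_h(E(t,\cdot))\le12Lc\,\omega(t)h^\theta\int_0^\infty e^{-\lambda r}r^{-1/2-\theta}dr=\frac{12L\,\Gamma(\frac12-\theta)}{\sqrt\lambda}\,c\,\omega(t)(\lambda h)^\theta.$$
The fraction equals $\rho$. The norm bound follows in the same way, using $\Gamma(\frac12)\le\Gamma(\frac12-\theta)$. ∎

### A.2 Existence and uniqueness (proof of Lemma 3.1)

On bounded Borel vector fields with the norm $\sup_t\|V(t,\cdot)\|/\omega(t)$, consider the map
$$V\mapsto Z_0+\int_t^1\nabla P_{s-t}\big[f(s,\cdot,V(s,\cdot))\big]\,ds.$$
Since $P_{s-t}=P_{(s-t)/2}P_{(s-t)/2}$, Lemma A.2 shows that this is a contraction with factor $\rho/4$. Let $Z$ be its fixed point, and define $u$ by (3). We may differentiate under the integral because $(s-t)^{-1/2}$ is integrable, and this gives $\nabla u=Z$. Conversely, the gradient of any solution is a fixed point. ∎

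We record one consequence. Let $n$ be the weighted norm of $Z-Z_0$. By (2) and $\|Z_0(s,\cdot)\|\le B$, we have $\|F(s,\cdot)\|\le L(2B+n)\omega(s)$. Lemma A.2 then gives $n\le\rho(2B+n)/4$, so $n\le B$ and
$$\|F(s,\cdot)\|\le4LB\,\omega(s). \tag{10}$$

### A.3 Convergence of LPI (proof of Lemma 3.2)

Let $E_l=Z-Z_l$. We prove by induction that, for all $t<1$ and $h>0$,
$$\|E_l(t,\cdot)\|\le e_l(t),\qquad\operatorname{osc}_h(E_l(t,\cdot))\le e_l(t)(\lambda h)^\theta. \tag{11}$$
For $l=0$, this follows from (10) and Lemma A.2 with $c=B$.

Assume (11) up to level $l$. We first bound the corrections. For $1\le i\le l$ we have $D_i=E_{i-1}-E_i$. Since $\lambda b\le1$,
$$\|D_i(t,\cdot)\|\le2e_{i-1}(t),\qquad\operatorname{osc}_{h_j}(D_i(s,\cdot))\le2e_{i-1}(s)\,\delta^{\theta(j+1)}.$$
Both bounds also hold for $D_0=Z_0$, by Lemma A.1(c), $b\le1-s$ and $B\le e_{-1}$. Taking $i=l-j$ and using $\delta^\theta=\rho/2$ gives
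$$\operatorname{osc}_{h_j}(D_{l-j}(s,\cdot))\le2^{-j}e_l(s).$$
This proves the last two claims of the lemma at level $l$.

Next, define
$$\psi_{t,s}(y)=\mathbb E\Big[F(s,X_s)-f_\alpha\Big(s,X_s,\sum_{j=0}^lM_j(X_{s-h_j})\Big)\,\Big|\,X_{(t+s)/2}=y\Big].$$
All lags are at most $(s-t)/2$, so the Markov property gives
$$P_{s-t}F(s,\cdot)-\Psi_l(t,s,\cdot)=P_{(s-t)/2}\psi_{t,s}.$$
The errors from regularization, from the current iterate and from the lags add up to
$$\|\psi_{t,s}\|\le L\alpha+L\|E_l(s,\cdot)\|+L\sum_{j=0}^l\operatorname{osc}_{h_j}(D_{l-j}(s,\cdot))\le4Le_l(s).$$
It follows that $u_{l+1}(t,\cdot)$ is continuously differentiable and that $E_{l+1}(t,\cdot)=\int_t^1\nabla P_{(s-t)/2}\psi_{t,s}\,ds$. Lemma A.2 with $c=B\rho^l$ yields (11) at level $l+1$. ∎

## B Proofs for Section 4

### B.1 The backward recursion (proof of Lemma 4.1)

By the Markov property,
$$w_l(\cdot,z)=P_{h_l}[f_\alpha(s,\cdot,z)],\qquad w_{j-1}(\cdot,z)=P_{h_{j-1}-h_j}\big[w_j(\cdot,z+M_j(\cdot))\big]. \tag{12}$$
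As a function of $z$, each $w_j$ is an average of translates of functions $f_\alpha(s,x,\cdot)$. The two claims about $\nabla_zw_j$ thus follow from (6).

By (12), the difference $w_j(\cdot,z)-w_j(\cdot,z')$ has the form $P_r\psi$ with $r\ge h_j/2$ and $\|\psi\|\le L|z-z'|$. Lemma A.1(b) gives the Lipschitz bound for $\nabla_yw_j$.

Equation (9) is Lemma A.1(a). Together with Lemma 3.2, that lemma also gives $|A_j|_F\le e_l(s)/\sqrt{h_j}=\alpha/\sqrt{h_j}$. The field $M_j$ is the gradient of the smooth function $P_{h_j}(u_{l-j}-u_{l-j-1})(s,\cdot)$, where $u_{-1}=0$. Hence $A_j$ is symmetric.

Both partial gradients of $w_j$ are continuous in $y$, uniformly Lipschitz in $z$, and bounded when $z$ is bounded. We may therefore apply the chain rule under the expectation in (12). Using $A_j^\top=A_j$, we obtain (8). ∎

### B.2 The cost of LPI (proof of Theorem 4.4)

**Lemma B.1.** *There is a constant $K_*\ge1$, depending only on $p$, such that $Z_l$ is $\kappa_l\,\omega(t)$-computable for every $l\ge0$, where*
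$$\kappa_l=(2K_*/\sqrt\delta)^l\,\kappa_0,\qquad\kappa_0=K_*\sqrt d\,B/\rho.$$

*Proof.* The case $l=0$ follows from Lemma A.1(c) and Lemma 4.3(a,d). Assume the claim up to level $l$, and fix $t<s<1$. None of the constants $K$ below depends on $K_*$. Since $\kappa_i$ increases with $i$, the field $D_{l-j}(s,\cdot)$ is $\tau_j$-computable with
$$\tau_j=K\kappa_{l-j}\,\omega(s).$$

By Lemma 3.2, $M_j$ takes values in the centered ball of radius $2e_{l-j-1}(s)$. We restrict the argument $z$ of $w_j$ to the centered ball of radius $\sum_{i=0}^j2e_{l-i-1}(s)$, which is at most $4e_{-1}(s)$. If $z$ is admissible for $w_{j-1}$, then adding any point of the ball for $M_j$ gives an argument admissible for $w_j$.

*Step 1: the last lag.* We construct numbers $\sigma_j$ such that
$$\nabla_yw_j\text{ is }\sigma_j\text{-computable},\qquad\nabla_zw_j\text{ is }(\sqrt{h_j}\,\sigma_j/\alpha)\text{-computable}. \tag{13}$$
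For admissible $z$, we have $|f_\alpha|\le B+L|z|+L\alpha\le6Le_{-1}(s)$. By (5) and Lemma 4.3, the first part of (13) holds for $j=l$ with
$$\sigma_l=KL\,e_{-1}(s)\sqrt{d/h_l}\le KL\,\kappa_0\,\omega(s)/\sqrt{h_l}. \tag{14}$$
The second part holds because $\nabla_zw_l=P_{h_l}\nabla_zf_\alpha$ is $KL$-computable and $\alpha\le e_{-1}(s)$.

*Step 2: one step of the recursion.* Assume (13) for some $j\ge0$, and let $\bar\sigma=\sigma_j+L\tau_j/\sqrt{h_j}$. We combine Lemma 4.1 with the rules of Lemma 4.3.

- By rule (d), $M_j$ is $K\tau_j$-computable.
- By rule (c) with $\Lambda=L\sqrt{2/h_j}$, the map $(\nabla_yw_j)(y,z+M_j(y))$ is $K\bar\sigma$-computable.
- By rule (c) with $\Lambda=L/\alpha$, the map $v_j$ is $(K\sqrt{h_j}\,\bar\sigma/\alpha)$-computable.
- By (9) and rules (b,d), the map $(y,v)\mapsto A_j(y)v$ is $(KL\tau_j/\sqrt{h_j})$-computable on $|v|\le L$. Here we use $\mathbb E\langle\xi,v\rangle^2\le L^2$.
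- That map is $(\alpha/\sqrt{h_j})$-Lipschitz in $v$, and $|v_j|\le L$. By rule (c), $A_jv_j$ is $K\bar\sigma$-computable.

Now apply rules (b,d) to (8). Since $h_{j-1}\ge h_j$, we obtain (13) for $j-1$ with
$$\sigma_{j-1}=K\big(\sigma_j+L\tau_j/\sqrt{h_j}\big).$$
Unroll this recursion, substitute $h_j=\delta^{j+1}b$, and absorb (14) into the term $j=l$. This gives
$$\sigma_{-1}\le\frac{L\,\omega(s)}{\sqrt b}\sum_{j=0}^l(K/\sqrt\delta)^{j+1}\kappa_{l-j}. \tag{15}$$

*Step 3: the time integral.* The variable $\zeta^2/\lambda$ has density $\varphi(r)=\sqrt{\lambda/(2\pi r)}\,e^{-\lambda r/2}$. On $(t,1)$, the sampled time $s$ therefore has density $q(s)=\frac12\varphi(s-t)+\frac12\varphi(1-s)$. We claim that
$$e^{-\lambda(s-t)}\,b^{-1/2}\le9\,q(s)/\sqrt\lambda. \tag{16}$$
Write $r=s-t$. If $b=r$ or $b=1/\lambda$, the left side is at most $r^{-1/2}e^{-\lambda r/2}=\sqrt{2\pi/\lambda}\,\varphi(r)$. In the second case this uses $\sqrt{\lambda r}\,e^{-\lambda r/2}\le1$. If $b=1-s$, then $\lambda(1-s)\le1$, and the left side is at most $\sqrt{2\pi e/\lambda}\,\varphi(1-s)$. Since $2\sqrt{2\pi e}<9$, the claim follows.

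We have
$$Z_{l+1}(t,x)=Z_0(t,x)+\mathbb E_s\big[\mathbf 1\{t<s<1\}\,\nabla_yw_{-1}(x,0)/q(s)\big].$$
By (16) and $\sqrt\lambda\ge9L$, we also have $L\omega(s)/(\sqrt b\,q(s))\le\omega(t)$. Apply rules (b,d) with (15), and absorb the contribution of $Z_0$ into the term $j=l$. Then $Z_{l+1}$ is $\kappa\,\omega(t)$-computable, with $\kappa=\sum_{j=0}^l(K/\sqrt\delta)^{j+1}\kappa_{l-j}$.

Choose $K_*$ at least as large as this last $K$, and write $Q=K_*/\sqrt\delta$. Then
$$\kappa\le\kappa_0\,Q^{l+1}\sum_{j=0}^l2^{l-j}\le(2Q)^{l+1}\kappa_0=\kappa_{l+1}.\qquad∎$$

*Proof of Theorem 4.4.* Choose $p\in(2,2+\gamma]$ and $\nu>1$ with $p(1+\nu)\le4+\gamma$. Then choose $\theta\in(\frac1{2\nu},\frac12)$. Since $K_*$ depends only on $p$, we can choose $\rho$ so small that
$$2K_*/\sqrt\delta=2K_*(2/\rho)^{1/(2\theta)}\le\rho^{-\nu}.$$
These choices depend only on $\gamma$, so $\lambda=O_\gamma(L^2)$.

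Let $l$ be the first level with $e_l(0)\le\varepsilon/(4L)$. Then $\rho^{-l}\le4Le^\lambda B/(\rho\varepsilon)$, and hence
$$\kappa_l\le\rho^{-\nu l}\kappa_0\le e^{O_\gamma(L^2)}\sqrt d\,B\,(B/\varepsilon)^\nu.$$
By Lemma 3.2, $Z_l$ is within $\varepsilon/2$ of $\nabla u$.

For the value, let $s$ be uniform on $(t,1)$, let $Y=x+\sqrt{s-t}\,\xi$, and take $\alpha=e_l(0)$. Define
$$U(t,x)=\mathbb E\big[g(x+\sqrt{1-t}\,\xi)-g(x)\big]+(1-t)\,\mathbb E\,f_\alpha(s,Y,Z_l(s,Y)).$$
By (3) and (6), $|g(x)+U(t,x)-u(t,x)|\le2Le_l(0)\le\varepsilon/2$. The first integrand is bounded by $B|\xi|$. In the second, $Z_l$ lies in the ball of radius $4e_{-1}(0)$, on which $|f_\alpha|\le6Le_{-1}(0)$.

Lemmas 4.3 and B.1 now show that both $U$ and $Z_l$ are $\sigma$-computable with $\sigma=KLe^\lambda\kappa_l$. Run their routines with $\eta=\varepsilon/(2\sigma)$, and add $g(x)$ to the estimate of $U$. Both errors are at most $\varepsilon$, and the cost is at most
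$$K(\sigma/\varepsilon)^p\le e^{c_\gamma L^2}d^{p/2}(B/\varepsilon)^{p(1+\nu)}.\qquad∎$$

### B.3 LPI with plain evaluations (proof of Theorem 4.5)

**Lemma B.2.** *Let $f$ be convex in $z$, and let $f_\alpha$ be its Moreau envelope. Using only evaluations of $f$, the map $\nabla_zf_\alpha$ is $KL\sqrt d$-computable and $f_\alpha$ is $K\sqrt d\,(B+L|z|+L\alpha)$-computable.*

*Proof.* Suppress $(t,x)$, and let $\beta=\alpha/L$. The gradient $v^*=\nabla f_\alpha(z)$ minimizes the $\beta$-strongly convex function
$$\phi(v)=f(z-\beta v)+\beta|v|^2/2,$$
and $f_\alpha(z)=\phi(v^*)$.

Given $\eta$, let $\bar f=P_rf$ with $r=\alpha^2\eta^4/d$. Then $\bar f$ is convex and $L$-Lipschitz, and $|\bar f-f|\le L\alpha\eta^2$. Let $\bar v$ be the minimizer when $f$ is replaced by $\bar f$, so that $\bar v=\nabla\bar f(z-\beta\bar v)$. Adding the two strong convexity inequalities gives $\beta|v^*-\bar v|^2\le2L\alpha\eta^2$. Thus $|v^*-\bar v|\le\sqrt2L\eta$.

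Set $V_0=0$. Let $G_k$ be the estimator of $\nabla\bar f(z-\beta V_{k-1})$ from Lemma A.1(c), and let $V_k$ be the average of $G_1,\dots,G_k$. Then
$$k(V_k-\bar v)=(k-1)(V_{k-1}-\bar v)+(G_k-\bar v).$$
Since $\nabla\bar f$ is monotone, $\mathbb E\langle G_k-\bar v,V_{k-1}-\bar v\rangle\le0$. Squaring and summing gives $\mathbb E|V_k-\bar v|^2\le KL^2d/k$. Taking $k=\lceil\eta^{-2}\rceil$ and applying Lemma 4.3(a) proves the first claim.

On $|v|\le L$, the function $\phi$ is $2\alpha$-Lipschitz, is bounded by $B+L|z|+2L\alpha$, and costs $O(1)$ to evaluate. Lemma 4.3(c) gives the second claim. ∎

In Appendix B.2, regularized queries are used only in Step 1 of Lemma B.1 and in the estimate of $U$. Lemma B.2 increases the bounds for these queries by a factor $K\sqrt d$. The same proof therefore applies with $\kappa_0=K_*dB/\rho$, and $d^{p/2}$ becomes $d^p\le d^{2+\gamma}$. ∎

### B.4 Planning (proof of Corollary 4.6)

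Let $X$ be a Brownian motion from $x_0$ under $\mathbb P$. For $\psi$ bounded and Borel, or Lipschitz, Itô's formula on $[0,s)$ and martingale convergence give
$$\psi(X_s)=P_s\psi(x_0)+\int_0^s\langle\nabla P_{s-t}\psi(X_t),dX_t\rangle.$$
Apply this to $g$ and to each $F(s,\cdot)$. By (3) and the stochastic Fubini theorem,
$$g(X_1)+\int_0^1F(s,X_s)\,ds=u(0,x_0)+\int_0^1\langle Z(s,X_s),dX_s\rangle.$$
Taking expectations under the controlled law $\mathbb P^a$ gives
$$u(0,x_0)-J(a)=\mathbb E^a\int_0^1\big[F(s,X_s)-R(s,X_s,a_s)-\langle m(s,X_s,a_s),Z(s,X_s)\rangle\big]\,ds.$$
The integrand is nonnegative by (4), so $J(a)\le u(0,x_0)$ for every control.

If $a_s$ is greedy for $\hat Z_s$, the integrand is at most $2L|Z(s,X_s)-\hat Z_s|$. Since $|m|\le L$, the density $d\mathbb P^a/d\mathbb P$ has second moment at most $e^{L^2}$. By Cauchy–Schwarz, with the expectation now under $\mathbb P$,
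$$u(0,x_0)-J(a)\le2Le^{L^2/2}\int_0^1\big(\mathbb E|Z(s,X_s)-\hat Z_s|^2\big)^{1/2}ds.$$

Let the grid have spacing $h$, and let each call to LPI have error $\varepsilon'$. For $s\in[t_k,t_k+h)$, equation (3) implies
$$Z(t_k,\cdot)=P_{s-t_k}Z(s,\cdot)+\int_{t_k}^s\nabla P_{s'-t_k}F(s',\cdot)\,ds'.$$
By (10), the last term has norm at most $8LBe^\lambda\sqrt h$. By Lemma A.1(c) and (11) for $l=0$,
$$\operatorname{osc}_{s-t_k}(Z(s,\cdot))\le B\big(h/(1-s)\big)^\theta+Be^\lambda(\lambda h)^\theta.$$
Integrating over $s$ gives $u(0,x_0)-J(a)\le C(\varepsilon'+Bh^\theta)$ with $C=e^{O_\gamma(L^2)}$.

Take $\varepsilon'=\varepsilon/(2C)$ and $\lceil(2CB/\varepsilon)^{1/\theta}\rceil$ grid points. Apply Theorem 4.4 or 4.5 with $\gamma/2$, choosing $\theta$ so that also $1/\theta\le2+\gamma/2$. This gives the stated cost. Since $\varepsilon$ is arbitrary, $\sup_aJ(a)=u(0,x_0)$. ∎

### B.5 Network approximation (proof of Corollary 4.7)

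Run the algorithm of Theorem 4.5 at $t=0$, with $\gamma=1$ and accuracy $\varepsilon/4$. Below, $N$ is a sufficiently large number of the form $e^{cL^2}(dSB/\varepsilon)^c$.

*Fixing the randomness.* The sampled times and Gaussian vectors do not depend on $x$. By Fubini's theorem and Markov's inequality, the output is within $\varepsilon/2$ of $(u,\nabla u)(0,\cdot)$ in $L^2(\mu)$ with probability at least $1/2$. A time sampled in step 1 of the algorithm falls in a given interval of length $\tau$ with probability at most $K\sqrt{\lambda\tau}$, and the times used for $U$ are uniform. By a union bound, with probability more than $1/2$, all Gaussian coordinates and all values of $1/b$ and $1/(1-s)$ that are used have magnitude at most $N$. Fix draws for which both events hold.

*The circuit.* After substituting the networks for $f$ and $g$, the algorithm is a circuit in $x$ with at most $N$ gates. Each gate is one of the following:

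- an affine map with coefficients of magnitude at most $2^N$;
- a ReLU;
- a projection onto a centered ball with radius in $[1/N,N]$;
- a product $\langle\xi,v\rangle D$ with $|v|\le L$.

For $x\in[0,1]^d$, all intermediate values are bounded by $2^{\operatorname{poly}(N)}$, and every gate is $2^{\operatorname{poly}(N)}$-Lipschitz on that range. It therefore suffices to emulate each gate with error $2^{-\operatorname{poly}(N)}$ to change the output by at most $\varepsilon/2$.

*Emulating the gates.* Multiplication on $[-1,1]^2$ is approximated within $\tau\le1/2$ by a ReLU network of size $O(\log(1/\tau))$ (Yarotsky, 2017, Proposition 3). After rescaling, this handles the products.

Projection onto the ball of radius $r$ is the map $v\mapsto v\,y^{-1/2}$, where $y=\max\{1,|v|^2/r^2\}$. For $y\in[1,A]$, start from $k=A^{-1/2}$ and iterate $k\leftarrow k(3-yk^2)/2$. The quantity $k\sqrt y$ stays in $(0,1]$ and grows by a factor of at least $11/8$ until it reaches $1/2$. After that, its distance to $1$ is multiplied by at most $3/4$ in each step. Thus $O(\log(A/\tau))$ multiplications give $y^{-1/2}$ within $\tau$, and projections also reduce to products.

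Finally, arranging the circuit in layers increases its size only polynomially, since ReLUs can represent the identity. ∎

## C Proofs for Section 5

*Proof of Proposition 5.1.* Let $v$ be uniform on the unit sphere. In both examples $f$ does not depend on $v$, so only queries to $g$ are informative.

(a) Take $f=0$ and $g(x)=B\langle v,x\rangle$, so that $\nabla u=Bv$. Suppose $N<d$, and condition on the algorithm's randomness. By linearity, we may assume that it makes exactly $N$ orthonormal queries. After each answer, the component of $v$ orthogonal to the queries remains rotation invariant in their orthogonal complement. At the end, this component has conditional mean zero and expected squared norm $1-N/d$. The mean square error is therefore at least $B^2(1-N/d)$, which forces $N\ge3d/4$.

(b) Take $f(z)=L|z|$, the Hamiltonian for all drifts of norm at most $L$. Compare $g=0$, for which $u=0$, with the $2$-Lipschitz function
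$$g_v(x)=\max\big\{0,\ \langle v,x\rangle-L|x|/(4\sqrt d)\big\}.$$
By Corollary 4.6, the constant drift $Lv$ shows that, for $g_v$,
$$u(0,0)\ge L-\frac{L(L+\sqrt d)}{4\sqrt d}\ge\frac12.$$
By Chebyshev's inequality, the output exceeds $1/4$ with probability at most $0.16$ for $g=0$, and at least $0.84$ for $g_v$. For fixed $x$, the spherical cap bound gives $\Pr_v[g_v(x)\ne0]\le e^{-L^2/32}$. The two runs agree unless some query of the run on $g=0$ has $g_v(x)\ne0$. Hence $Ne^{-L^2/32}\ge0.68$. ∎

## D Multilevel Monte Carlo for computable maps

*Proof of Lemma 4.3.* (a) Given $\eta$, let $\eta'=C^{1/p}\eta$. If $\eta'\ge1$, return zero, whose error is at most $\sigma\le C^{1/p}\sigma\eta$. Otherwise, run the given routine with $\eta'$, at cost $C(\eta')^{-p}=\eta^{-p}$.

(b) Run both routines with $\eta$ and combine their outputs. The error is at most $(|c|\sigma+|c'|\sigma')\eta$ and the cost is at most $K\eta^{-p}$. Apply (a).

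(c) Estimate $G(x)$ with parameter $\eta$ and project the estimate onto the ball, which does not increase its error. Run the routine for $\Phi$ at the resulting point, with parameter $\eta$ and fresh randomness. The total error is at most $(\sigma+\Lambda\tau)\eta$ and the cost is at most $K\eta^{-p}$. Apply (a).

(d) Let $\bar\sigma^2=\mathbb E\,\sigma(x,Y)^2$ and $n=\lceil\log_2(1/\eta)\rceil$. Given $Y$, let $V_0=0$, and for $i\ge1$ let $V_i$ be the output of the routine for $\Phi(x,Y)$ with parameter $2^{-i}$. For all $i\ge0$,
$$\mathbb E|V_i-\Phi(x,Y)|^2\le4^{-i}\bar\sigma^2.$$
Consequently, $\mathbb E|V_i-V_{i-1}|^2\le9\cdot4^{-i}\bar\sigma^2$ when both terms use the same $Y$.

For each $i=1,\dots,n$, average $N_i=\lceil2^{(n-i)(p+2)/2}\rceil$ independent copies of $V_i-V_{i-1}$, independently across $i$. Return the sum of these averages. Its mean is $\mathbb EV_n$, so its bias is at most $\bar\sigma\eta$. Its variance is at most
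$$9\bar\sigma^2\sum_{i=1}^n\frac{4^{-i}}{N_i}\le9\bar\sigma^2\,4^{-n}\sum_{k\ge0}2^{-k(p-2)/2}\le K\bar\sigma^2\eta^2,$$
and its cost is at most
$$K\sum_{i=1}^nN_i2^{ip}\le K\,2^{np}\sum_{k\ge0}2^{-k(p-2)/2}\le K\eta^{-p}.$$
Since $|\mathbb E\,\Phi(x,Y)|\le\bar\sigma$, part (a) completes the proof. ∎
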